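\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\centerline{\large\bf The Functional Partial Linear Model with Non-Gaussian Scores:}
\centerline{\large\bf When the Oracle Rate Needs No Small Ball Condition}
\vspace{.55cm}

\begin{quotation}
\noindent {\it Abstract:}
A scalar response depends linearly on a curve $X$ and nonparametrically on a second curve $T$. It has been conjectured that the slope function cannot then be estimated at the optimal rate of the functional linear model. We show that the answer depends on the distribution of $X-E(X|T)$. Suppose that its principal component scores are i.i.d., have four moments and are independent of $T$, and that $E(X|T)$ is a somewhat smoother curve than the residual. For a wide class of score distributions, including every non-normal sub-Gaussian one, we attain the optimal rate with no logarithmic loss. The eigenfunctions are unknown, the nonparametric component is any square integrable function, $E(X|T=t)$ is continuous at one point, and the small ball probabilities of $T$ may decay arbitrarily fast. For scores with polynomial or lognormal tails, boundedness can replace continuity and $T$ need not be observed. In contrast, if one score is normal and $T$ is infinite dimensional, no estimator has a polynomial rate uniformly over Lipschitz nuisance functions. The estimator uses known bounds on the model constants and is not designed for fast computation.
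\end{quotation}

\section{Introduction}
Much of the appeal of the partial linear model \cite{engle86} comes from an oracle property. When the nuisance functions are smooth enough relative to the dimension of their argument, the linear coefficient can be estimated as fast as if they were known \cite{robinson88}.

Functional data put this property in doubt, because the two main approaches to functional regression have very different rates. In the functional linear model, with eigenvalues of order $j^{-\alpha}$ and slope coefficients of order $j^{-\beta}$, the optimal squared error is $n^{-(2\beta-1)/(\alpha+2\beta)}$ \cite{hall07}. We call this the oracle rate. Nonparametric regression on a curve is governed by small ball probabilities \cite{ferraty06}, and is typically slower than any power of $n$ \cite{mas12}.

Semi-parametric models with one functional and one finite dimensional covariate are studied in \cite{perez06,guo21}. Lian \cite{lian09} made both covariates functional. He removed the effect of the nonparametric covariate $T$ by kernel smoothing and applied principal component regression to the residuals. His bound for the slope is $O_p(k_n^2m^{4\alpha+3}+m^{1-2\beta})$, where $m$ is the truncation level and $k_n$ is the kernel rate, so it is logarithmic when $k_n$ is. He traced the loss to the slow estimation of the residual covariance operator, and conjectured that the oracle rate is out of reach.

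A different line of work suggests looking at the distribution of the residual. Non-normality identifies a slope in errors-in-variables regression \cite{geary42,reiersol50}, and characteristic functions have long been used to exploit this \cite{neyman51}. For a scalar treatment in a partial linear model, Mackey, Syrgkanis and Zadik \cite{mackey18} showed that non-normal treatment noise permits a higher order of bias correction. The work closest to ours is that of Jin, Mackey and Syrgkanis \cite{jin25}. They prove a lower bound for normal noise. For independent noise with a nonzero cumulant of order $r+1$, they obtain the error $O(\varepsilon^r+n^{-1/2})$ from nuisance estimates with error $\varepsilon$. The constants depend on $r$, and for fixed $r$ and logarithmic $\varepsilon$ the bound is still logarithmic. Related uses of independent components and of heavy tails appear in \cite{reizinger25} and \cite{gnecco21}.

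Our aim is to obtain the oracle rate itself for the whole slope function, without estimating either nuisance function. We do so when the residual curve is independent of $T$, its scores are independent and satisfy a quantitative non-normality condition, and $E(X|T)$ is somewhat smoother than the residual. Four moments suffice. The covariate $T$ is used only to select the observations in one fixed set, and for sufficiently heavy tails it is not used at all. The method is to weight the observations by a complex exponential of $X$. This replaces a rough function of the curve $T$ by an analytic function of one real variable, which a polynomial can remove. We also show that the conjectured loss is real, and severe, for normal scores. Among i.i.d.\ sub-Gaussian scores the normal law is thus the only one for which the oracle rate fails.

Section 2 describes the estimator and states the results, including a slightly weaker bound for dependent scores. Section 3 gives examples and Section 4 discusses the limitations. All proofs are in the Appendix.

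\section{Functional partial linear models with non-Gaussian scores}
We observe $n$ independent copies of $(X,T,Y)$, where
\begin{equation}\label{model}
Y=\ip{b}{X}+g(T)+\epsilon,\qquad X=\mu(T)+U,\qquad \mu(T)=E(X|T).
\end{equation}
Here $b$ and $X$ belong to $H=L^2([0,1])$, and $T$ belongs to a separable metric space $\mathcal T$, for instance $H$. We do not require $EX=0$. Throughout the paper \emph{$U$ is independent of $(T,\epsilon)$}, $E\|U\|^2<\infty$, and $S=E(U\otimes U)$ is positive definite. The Karhunen-Lo\`eve expansion is
\[U=\sum_{j\ge1}\sqrt{\lambda_j}\,\xi_j\phi_j,\qquad E\xi_j=0,\quad E\xi_j^2=1 .\]
For $x\in H$, a positive operator $Q$ and a real number $\nu$, write
\[x_j=\ip{x}{\phi_j},\qquad \|x\|_Q^2=\ip{Qx}{x},\qquad |x|_\nu^2=\sum_j j^{2\nu}x_j^2/\lambda_j .\]
The function $\ell_j(t)=\log Ee^{\ii t\xi_j}$ is well defined on $[-1,1]$, because $|Ee^{\ii t\xi_j}-1|\le t^2/2$.

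To motivate the estimator, define for a real variable $Z$ and a direction $v\in H$ the tilted mean
\[M_Z(s;v)=\frac{E(Ze^{\ii s\ip{v}{X}})}{Ee^{\ii s\ip{v}{X}}}.\]
When $Z$ is a function of $(T,\epsilon)$, the factor $Ee^{\ii s\ip{v}{U}}$ cancels. Hence
\begin{equation}\label{tilt}
M_Y(s;v)=M_{\ip{b}{X}}(s;v)+\frac{E\{(g(T)+\epsilon)e^{\ii s\ip{v}{\mu(T)}}\}}{Ee^{\ii s\ip{v}{\mu(T)}}}.
\end{equation}
This is again a partial linear model, with the real variable $s$ in the role of $T$. If $\ip{v}{\mu(T)}$ has a small range, the last term is analytic in a large disc, whatever $g$ may be. It is then almost invisible to the seminorm
\[[F]_r=\inf_{p}\Big(\int_{-1}^1|F(s)-p(s)|^2ds\Big)^{1/2},\]
where $p$ runs over complex polynomials of degree at most $r$. The first term on the right of (\ref{tilt}) involves the derivatives $\ell_j'$. These are linear for normal scores, but for most other scores they remain visible.

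The estimator depends on a set $B\subset\mathcal T$ and on constants $\alpha,\beta,\nu,\rho,a,R$, whose meaning is given by the assumptions below. Put
\begin{gather*}
\kappa=1+\rho,\qquad A=3\kappa a,\qquad m=\lceil n^{1/(\alpha+2\beta)}\rceil,\qquad \tau=m^{-\alpha},\qquad \theta=m^{-1/14},\\
h=\theta^2,\qquad \delta=\theta^{-1}\sqrt{m/n},\qquad r_0=\Big\lceil\frac{\alpha+2\beta}{\nu}\Big\rceil,\qquad r_1=\Big\lceil\frac{\log(1/\theta)}{\log R}\Big\rceil .
\end{gather*}
Retain the observations with $T_i\in B$ and split them into two halves of size $N$, dropping one if necessary.

\medskip\noindent\textit{Step 1: eigenfunctions.}
From the first half compute the mean $\bar X$, the covariance operator $\hat\Sigma$, and
\[\hat Q=\hat\Sigma+\tau I,\qquad \hat\ell(x)=\log N^{-1}\sum_ie^{\ii\ip{x}{X_i-\bar X}}.\]
Consider the mixed difference
\begin{equation}\label{F}
F_{w,y,v}(s)=\hat\ell(sAv+hw+hy)-\hat\ell(sAv+hw)-\hat\ell(sAv+hy)+\hat\ell(sAv).
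\end{equation}
Call a pair $(w,\psi)$ with $\|w\|_{\hat Q}=\|\psi\|=1$ \emph{acceptable} if
\[\tau\|w\|^2<\frac1{16\kappa^2}\quad\text{and}\quad
\sup\big\{[F_{w,y,v}]_{r_1}:\ \|v\|_{\hat Q}\le1,\ \|y\|_{\hat Q}\le1,\ y\perp\psi\big\}<\delta .\]
This tests, modulo polynomials, whether $\ip{w}{X}$ is independent of the part of $X$ orthogonal to $\psi$. It adapts the characteristic function criteria of independent component analysis \cite{yeredor00,chen05}. Run through a fixed dense sequence of pairs of nonzero vectors, normalized as above. Keep an acceptable pair if $|\ip{\psi}{\psi'}|<1/2$ for every $\psi'$ already kept.

\medskip\noindent\textit{Step 2: coefficients.}
Let $\hat M_Z$ be the sample version of $M_Z$, computed from the second half. For a kept pair $(w,\psi)$, take $r=r_1$ if $\|\psi\|_{\hat Q}^2\ge\sqrt\tau$, and $r=r_0$ otherwise. Define
\[\hat b_\psi=\mathop{\rm argmin}_{z\in\mathbb R}\big[\hat M_Y(\cdot;Aw)-z\hat M_{\ip{\psi}{X}}(\cdot;Aw)\big]_r,\qquad \hat b=\sum_\psi\hat b_\psi\,\psi .\]
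If more than $n$ pairs are kept, or some quantity is undefined, set $\hat b=0$.

\medskip
Before turning to rates, we record what (\ref{tilt}) says about identifiability. This does not need independent scores.
\begin{proposition}\label{ident}
Consider the models (\ref{model}) with $\mu$ bounded and $E|g(T)+\epsilon|<\infty$. If $Ee^{|\ip{x}{X}|}=\infty$ for every $x\ne0$, then the distribution of $(X,Y)$ determines $b$.
\end{proposition}

Let $\mathcal E_r(\ell,a)$ be the error of the best uniform approximation to $\ell$ on $[-a,a]$ by a polynomial of degree at most $r$. Our assumptions are the following, for some $L\ge1$.
\begin{enumerate}
\item[(A)] The scores $\xi_j$ are independent and $E\xi_j^4\le L$.
\item[(B)] $L^{-1}j^{-\alpha}\le\lambda_j\le Lj^{-\alpha}$ and $|b_j|\le Lj^{-\beta}$, with $\alpha>1$ and $\beta\ge1+\alpha/2$.
\item[(C)] $P(T\in B)\ge1/L$ and $E\{(g(T)+\epsilon)^2|T\in B\}\le L$. For some $\nu\in(0,1]$ and $\rho>0$, $|\mu(t)-\mu(t')|_\nu\le\rho$ for all $t,t'\in B$.
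\item[(D)] For some $a\in(0,1]$ and $R\ge2$, $\mathcal E_r(\ell_j,a)\ge L^{-1}R^{-r}$ for all $j$ and $r$.
\item[(E)] $12\kappa^2a\le1$ and $24\kappa a\rho\le R^{-7(\alpha+2\beta)}$.
\end{enumerate}
No spacing of the eigenvalues is needed. Condition (D) is the non-normality condition, and the next result shows that it is mild.

\begin{proposition}\label{laws}
Let $\xi$ have mean zero and variance one, let $\ell$ be its log characteristic function, and fix $a\in(0,1]$.
\begin{enumerate}
\item[(i)] Suppose that $\ell$ is analytic at $0$ and continues analytically along every path that avoids some closed discrete subset of $\mathbb C$, but does not extend to an entire function. Then $\mathcal E_r(\ell,a)\ge cR^{-r}$ for some $c>0$ and $R\ge2$. This covers every non-normal law with $E\exp(|\xi|^p)<\infty$ for some $p>1$, and the gamma, Laplace and logistic laws.
\item[(ii)] Suppose that $\log P(|\xi|>x)=o(\sqrt x)$ as $x\to\infty$. Then $\mathcal E_r(\ell,a)\ge c2^{-r}$ for some $c>0$. This covers the Student, Pareto and lognormal laws.
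\end{enumerate}
\end{proposition}

Our main result is the following.
\begin{theorem}\label{main}
Under (A)--(E),
\[\|\hat b-b\|^2=O_p\big(n^{-(2\beta-1)/(\alpha+2\beta)}\big),\]
uniformly over all models that satisfy the assumptions with the same constants.
\end{theorem}

Condition (E) can be met by making $\rho$ small. In case (ii) of Proposition \ref{laws}, where $R$ does not depend on $a$, it can also be met by making $a$ small.
\begin{corollary}\label{cor1}
Assume (A) and (B), with identically distributed scores and $E(g(T)+\epsilon)^2<\infty$. Let $\nu>0$. With suitable fixed tuning constants, $\hat b$ attains the oracle rate in each of the following cases.
\begin{enumerate}
\item[(i)] The scores are as in Proposition \ref{laws}(i), $\mu$ is $|\cdot|_\nu$-continuous at a point of the support of $T$, and $B$ is a sufficiently small fixed ball around that point.
\item[(ii)] The scores are as in Proposition \ref{laws}(ii), $\sup_{t,t'}|\mu(t)-\mu(t')|_\nu<\infty$, and $B=\mathcal T$. In this case $\hat b$ is a function of the pairs $(X_i,Y_i)$ alone.
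\end{enumerate}
\end{corollary}

Independence of the scores can be replaced by non-normality of all projections of $U$. For this version we need a known basis, and we lose a small power of $n$.
\begin{theorem}\label{dep}
Let $\{\phi_j\}$ now be a known orthonormal basis, not necessarily the eigenbasis of $S$. Suppose that $|b_j|\le Lj^{-\beta}$, with $\alpha,\beta$ as in (B), that $P(T\in B)\ge1/L$, and that $E\{(g(T)+\epsilon)^4|T\in B\}\le L$. Suppose that for every $x$ with $\|x\|_S=1$,
\[K^{-1}\le\sum_jj^{-\alpha}x_j^2\le K,\qquad E\ip{x}{U}^4\le L,\qquad \sup_{t,t'\in B}|\ip{x}{\mu(t)-\mu(t')}|\le\rho,\]
and that the log characteristic function of $\ip{x}{U}$ satisfies the bound in (D). If $0<\eta\le1$, $2K\kappa a\le1$ and $8Ka\rho\le R^{-1/\eta}$, there is an estimator $\tilde b$, depending on $B$ and these constants, with
\[\|\tilde b-b\|^2=O_p\big(n^{\eta-(2\beta-1)/(\alpha+2\beta)}\big).\]
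\end{theorem}

We turn to lower bounds. Call $T$ \emph{infinite dimensional} if for every $D$ there is a Lipschitz map $\Lambda:\mathcal T\to[0,1]^D$ such that $\Lambda(T)$ has a bounded density. A curve with infinitely many Karhunen-Lo\`eve coefficients, independent and with bounded densities, has this property: apply their distribution functions to the first $D$ of them.

Fix the law of $T$ and the law of $U$, the latter satisfying (A) with $\lambda_j=j^{-\alpha}$. Let $\epsilon$ be standard normal and independent of $(X,T)$. Let $\mathcal P_\nu$ consist of the models in which $|b_j|\le j^{-\beta}$ and both $g$ and $\mu$ are bounded by one and Lipschitz with constant one, $\mu$ being measured by $|\cdot|_\nu$. Here $\alpha,\beta$ are as in (B).

\begin{theorem}\label{lower}
Let $T$ be infinite dimensional. Suppose that either (i) some score is normal and $\nu$ is any real number, or (ii) the scores are uniform and $\nu<0$. Then for every $\eta>0$,
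\[\liminf_{n\to\infty}\ \inf_{\check b}\ \sup_{\mathcal P_\nu}P(\|\check b-b\|\ge n^{-\eta})\ge1/2,\]
where the infimum is over all estimators.
\end{theorem}
Part (ii) shows that the threshold $0$ for $\nu$ in (C) cannot be lowered. In particular, Lipschitz continuity of $\mu$ in the $L^2$ norm, which corresponds to $\nu=-\alpha/2$, is not enough. Part (i) gives a dichotomy.

\begin{corollary}\label{cor2}
Let $T$ be infinite dimensional and $\nu>0$. Let the scores be i.i.d.\ with $E\exp(|\xi_1|^p)<\infty$ for some $p>1$. If they are not normal, the minimax rate in probability for $\|\check b-b\|^2$ over $\mathcal P_\nu$ is $n^{-(2\beta-1)/(\alpha+2\beta)}$. If they are normal, it is slower than every power of $n$.
\end{corollary}

\begin{remark}\label{remS}
The obstacle pointed out in \cite{lian09} is present in our setting too. If $T$ is infinite dimensional, there are constants for which $S$ cannot be estimated in operator norm at any polynomial rate over the class (A)--(E). Theorem \ref{main} shows that this need not slow the estimation of $b$.
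\end{remark}

\begin{remark}
Let $\hat g(t)$ be a Nadaraya-Watson average of the $Y_i-\ip{\hat b}{X_i}$, and let $\hat g^*(t)$ be the same average with the true $b$. If $\mu$ is bounded, the Cauchy-Schwarz inequality gives $|\hat g(t)-\hat g^*(t)|=O_p(\|\hat b-b\|)$, as in \cite{lian09}. Under (A)--(E), the nonparametric component therefore keeps its own oracle rate whenever that is the slower of the two.
\end{remark}

\section{Examples}
We illustrate the results analytically and report no numerical experiments. Take the cosine basis, $\lambda_j=j^{-2}$ and $b_j$ of order $j^{-2}$, as in the simulation of \cite{lian09}. The oracle rate for the squared error is $n^{-1/2}$. With Lipschitz nuisance functions and small ball probabilities of order $\exp(-c/\varepsilon^2)$ at radius $\varepsilon$, the bound of \cite{lian09} is at best $(\log n)^{-3/14}$.

Let $T$ be a Brownian motion, and let $\mu(t)=f_1(t)\phi_1+f_2(t)\phi_2$ with $f_1,f_2$ bounded and Lipschitz. With uniform or centered exponential scores, Corollary \ref{cor1}(i) gives the rate $n^{-1/2}$ for any square integrable $g$. With standardized Student scores on five degrees of freedom, Corollary \ref{cor1}(ii) gives the same rate even if $f_1,f_2$ are only bounded and measurable and the $T_i$ are not recorded. With normal scores, Theorem \ref{lower} excludes every uniform polynomial rate. In all these cases $X$ has the same conditional mean and covariance given $T$.

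For dependent scores, let $U$ be a centered Gaussian process multiplied by an independent positive random scale. All standardized projections then have the same law. Proposition \ref{laws}(i) applies to this law if the scale is bounded and not constant, and Proposition \ref{laws}(ii) applies to a Student process. Under its other conditions, Theorem \ref{dep} then holds with $\eta$ as small as we please, provided $\rho$ is small enough in the first case and $a$ is small enough in the second.

\section{Conclusion}
For independent scores that satisfy (D), and a conditional mean that satisfies (C) and (E), the nonparametric functional component has no effect on the rate for the slope. For normal scores it can destroy every polynomial rate. The exactness of our upper bound relies on the slope being a function. A polynomial of degree of order $\log n$ costs a small power of $n$ in variance, but it is needed only for about $\sqrt m$ leading coefficients, which contribute little to the risk. The other coefficients are so weakly confounded that a fixed degree suffices.

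There are several limitations. The independence of $U$ and $T$ is essential to (\ref{tilt}) and is not assumed in \cite{lian09}. Non-normal laws that violate (D), such as the Poisson law, are covered by neither our upper nor our lower bounds, and Theorem \ref{main} leaves out the case $\nu=0$. The tuning constants were chosen to keep the proofs short and are far too conservative for practice, and Step 1 is an exhaustive search. A fast, data-driven version of the estimator remains to be found.

\section*{Appendix}
\textit{Proof of Proposition \ref{ident}.}
Let $b$ and $b'$ be the slopes of two models with the same law of $(X,Y)$, and put $d=b-b'$. In each model the last term of (\ref{tilt}) is analytic near $s=0$. Taking $v=d$ and subtracting, we find that
\[M_{\ip{d}{X}}(s;d)=-\ii\frac{\partial}{\partial s}\log Ee^{\ii s\ip{d}{X}}\]
is analytic near $0$. So is the characteristic function of $\ip{d}{X}$, which implies $Ee^{c|\ip{d}{X}|}<\infty$ for some $c>0$ \cite[Chapter 7]{lukacs70}. Hence $d=0$.

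\bigskip\noindent\textit{Proof of Proposition \ref{laws}.}
(i) This is a classical overconvergence argument. If the bound fails for all $c$ and $R$, there are $n_k\to\infty$ and polynomials $p_k$ of degree at most $n_k$ with $\sup_{[-a,a]}|\ell-p_k|^{1/n_k}\to0$. The $p_k$ are bounded on $[-a,a]$, so Bernstein's lemma gives $|p_k|\le C^{n_k}$ on any given compact set. We also use the two-constants theorem (see \cite{ransford95} for both). It says that if $f$ is analytic with $|f|\le M$ in a disc, and $|f|\le\varepsilon\le M$ on a segment inside the disc, then $|f|\le\varepsilon^\gamma M^{1-\gamma}$ on any compact subset. The exponent $\gamma\in(0,1)$ depends only on the geometry.

Thus the property $\sup|\ell-p_k|^{1/n_k}\to0$ propagates along any finite chain of discs through which $\ell$ is continued. It follows that $p_k$ converges locally uniformly outside the discrete set, and hence uniformly on arbitrarily large circles. By the maximum principle it converges to an entire function. This function extends $\ell$, a contradiction.

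If $E\exp(|\xi|^p)<\infty$ with $p>1$, the characteristic function is entire of finite order, and $\ell$ continues along paths that avoid its zeros. If $\ell$ were entire, it would be a polynomial by Hadamard's theorem, and $\xi$ would be normal by Marcinkiewicz's theorem \cite[Chapter 7]{lukacs70}. For the gamma, Laplace and logistic laws, $\ell(t)$ is, up to a linear term, a multiple of $\log(1-\ii ct)$, $\log(1+ct^2)$ and $\log(ct/\sinh ct)$ respectively.

(ii) Let $p$ be a best approximation of degree at most $r$. Since $|\ell|\le1$, we have $|p|\le2$ on $[-a,a]$. The polynomial $\sum_{k<r}p^k/k!$ has degree less than $D=r^2$. On $[-a,a]$ it differs from $f=e^\ell$ by at most $\varepsilon_r=e^2\{\mathcal E_r(\ell,a)+2^r/r!\}$. A difference of order $2D$ annihilates this polynomial, so for $0\le t\le a/D$,
\[E\sin^{2D}(t\xi/2)=4^{-D}\sum_{k=-D}^D(-1)^k\binom{2D}{D+k}f(kt)\le\varepsilon_r .\]
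If $|x|\ge2\pi D/a$, the average of $\sin^{2D}(tx/2)$ over $t\in[0,a/D]$ is at least $\frac12 4^{-D}\binom{2D}{D}\ge1/(4r)$. Therefore $P(|\xi|\ge2\pi r^2/a)\le4r\varepsilon_r$. The left side is $e^{-o(r)}$, so $\mathcal E_r(\ell,a)\ge e^{-o(r)}$ as $r\to\infty$. Since $\mathcal E_r$ is nonincreasing in $r$, the claim follows.

\bigskip
In the proofs of the upper bounds, $c$ and $C$ denote positive constants that depend only on those in the assumptions, and $n$ is large. We condition on the indicators of the events $T_i\in B$, and may assume $N\ge n/(4L)$, since this has probability tending to one. All expectations refer to the law given $T\in B$. The estimators are unchanged by shifts of $X$ and $Y$, so we may take
\[X=U+V,\quad Y=\ip{b}{U}+G,\quad V=\mu(T)-E\mu(T),\quad G=\ip{b}{V}+g(T)+\epsilon .\]
Then $U$ is independent of $(V,G)$. By (C) and Jensen's inequality $|V|_\nu\le\rho$, so
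\begin{equation}\label{V}
|\ip{x}{V}|\le\rho\Big(\sum_kk^{-2\nu}\lambda_kx_k^2\Big)^{1/2}\le\rho\|x\|_S .
\end{equation}
In particular $EG^2\le C$, and the covariance operator $\Sigma$ of $X$ satisfies $S\le\Sigma\le\kappa^2S$.

\begin{lemma}\label{analytic}
Let $0<q\le1/2$, and let $W,W',Z$ be real random variables with $|W|\le q/4$, $|W'|\le1/4$ and $E|Z|<\infty$. Then, as functions of $s$,
\[\big[\log Ee^{\ii(sW+W')}\big]_r\le3q^r,\qquad \big[E(Ze^{\ii sW})/Ee^{\ii sW}\big]_r\le5q^rE|Z| .\]
\end{lemma}
\textit{Proof.} For complex $s$ with $|s|\le1/q$ we have $|Ee^{\ii(sW+W')}-1|\le e^{1/2}-1<2/3$, and likewise without $W'$. The two functions are thus analytic in this disc, and bounded by $M=2$ and $M=3E|Z|$ respectively. By Cauchy's estimates, the Taylor remainder on $[-1,1]$ is at most $M\sum_{k>r}q^k\le Mq^r$.

\begin{lemma}\label{signal}
Under (A) and (D), $|\ell_k'''|\le C$ on $[-1,1]$. For $r\ge1$ and $|t|\le1$ we have $[\ell_k'(t\,\cdot)]_r\le Ct^2$. If also $|t|\ge a$, then both $[\ell_k'(t\,\cdot)]_r$ and $[\ell_k''(t\,\cdot)]_r$ are at least $cR^{-r}$.
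\end{lemma}
\textit{Proof.} The first claim holds because $|Ee^{\ii t\xi_k}|\ge1/2$ and $E|\xi_k|^3\le L$. It gives $|\ell_k'(ts)+ts|\le Ct^2$, which proves the second. For the third, suppose that $\ell_k'(t\,\cdot)$ or $\ell_k''(t\,\cdot)$ is within $\varepsilon$ in $L^2[-1,1]$ of a polynomial of degree at most $r$. Integrating once or twice from $0$ gives $\mathcal E_{r+2}(\ell_k,|t|)\le\varepsilon$. Now apply (D).

\begin{lemma}\label{emp}
Suppose that $E\ip{X}{\phi_j}^4\le Cj^{-2\alpha}$ for all $j$, and let $\mathcal D$ be a subset of $\{v:\sum_j(j^{-\alpha}+\tau)v_j^2\le C\}$. For a real variable $Z$, put
\[\Xi(Z)=\sup_{v\in\mathcal D}\Big|N^{-1}\sum_iZ_ie^{\ii\ip{v}{X_i}}-E(Ze^{\ii\ip{v}{X}})\Big|.\]
Then $E\,\Xi(Z)\le C(EZ^4)^{1/4}\sqrt{m/n}$.
\end{lemma}
\textit{Proof.} Let $X^*=\sum_j(j^{-\alpha}+\tau)^{-1/2}\ip{X}{\phi_j}\phi_j$. By Minkowski's inequality,
\begin{equation}\label{effdim}
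(E\|X^*\|^4)^{1/2}\le C\sum_j\frac{j^{-\alpha}}{j^{-\alpha}+\tau}\le Cm .
\end{equation}
Symmetrize with random signs $\sigma_i$. The maps $t\mapsto Z_i\sin(t/Z_i)$ and $t\mapsto Z_i\{\cos(t/Z_i)-1\}$, taken to be zero if $Z_i=0$, are contractions that vanish at $0$. Apply the contraction inequality \cite[Theorem 4.12]{ledoux91} at the points $t=Z_i\ip{v}{X_i}$. It gives
\[E\,\Xi(Z)\le C\sqrt{EZ^2/N}+CE\Big\|N^{-1}\sum_i\sigma_iZ_iX_i^*\Big\|\le C\sqrt{E\{Z^2(1+\|X^*\|^2)\}/N}.\]
The Cauchy-Schwarz inequality and (\ref{effdim}) complete the proof.

\bigskip
Put $Q=S+\tau I$, $\mathcal H=\{k:\lambda_k\ge\tau\}$ and $\omega=\delta\theta^{-5}=\theta m/\sqrt n$. By (B), $\mathcal H$ contains all $k\le cm$ and no $k>Cm$. Since $n\ge cm^{2\alpha+2}$ and $\alpha>1$,
\begin{equation}\label{orders}
\sqrt{m/n}=o(\omega),\qquad \omega\le C\theta\tau,\qquad \omega^2\le Cn^{-1/2},\qquad m\omega^2\le C/m .
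\end{equation}
With $q=24\kappa a\rho=8A\rho$, condition (E) and the definition of $r_1$ give
\begin{equation}\label{r1}
4\kappa A\le1,\qquad q\le1/2,\qquad q^{r_1}\le n^{-1/2},\qquad R^{-r_1}\ge\theta/R .
\end{equation}

\begin{lemma}\label{step1}
Under (A)--(E), the following holds with probability tending to one. The kept pairs are in one-to-one correspondence with a set $J\subset\mathcal H$ that contains all $j\le cm$. If $(w,\psi)$ corresponds to $j$ and $u_k=\sqrt{\lambda_k}w_k$, then
\begin{equation}\label{u}
\sum_ku_k^2\le4,\qquad |u_j|\ge\frac1{3\kappa},\qquad \max_{k\in\mathcal H\setminus\{j\}}|u_k|\le C\omega,
\end{equation}
and, for one choice of sign,
\begin{equation}\label{psi}
\|\psi\mp\phi_j\|\le C\omega/\sqrt{\lambda_j}.
\end{equation}
\end{lemma}
\textit{Proof.} By (\ref{effdim}), the Hilbert-Schmidt norm of $Q^{-1/2}(\hat\Sigma-\Sigma)Q^{-1/2}$ is $O_p(m/\sqrt n)=o_p(1)$. Hence, with probability tending to one,
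\begin{equation}\label{norms}
\tfrac12\|x\|_Q\le\|x\|_{\hat Q}\le2\kappa\|x\|_Q\qquad\text{for all }x .
\end{equation}
For $v,w,y$ in the unit ball of $\|\cdot\|_{\hat Q}$, the arguments in (\ref{F}) then lie in $\mathcal D=\{x:\|x\|_Q\le4A\}$. On $\mathcal D$ we have $E\ip{x}{X}^2\le1$, so $|Ee^{\ii\ip{x}{X}}-1|\le1/2$, and
\[\log Ee^{\ii\ip{x}{X}}=\ell_U(x)+\ell_V(x),\quad \ell_U(x)=\sum_k\ell_k(\sqrt{\lambda_k}x_k),\quad \ell_V(x)=\log Ee^{\ii\ip{x}{V}}.\]
Lemma \ref{emp} with $Z=1$ and the bound $\|Q^{-1/2}\bar X\|=O_p(\sqrt{m/n})$ give
\[\sup_{\mathcal D}|\hat\ell-\ell_U-\ell_V|=O_p(\sqrt{m/n})=o_p(\delta).\]
By (\ref{V}) we have $|A\ip{v}{V}|\le q/4$ and $h|\ip{w}{V}|+h|\ip{y}{V}|\le1/4$. So by Lemma \ref{analytic} and (\ref{r1}), the four terms involving $\ell_V$ contribute at most $12n^{-1/2}=o(\delta)$ to $[\,\cdot\,]_{r_1}$. Let $F^U$ denote (\ref{F}) with $\ell_U$ in place of $\hat\ell$. With probability tending to one,
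\begin{equation}\label{FU}
[F_{w,y,v}-F^U_{w,y,v}]_{r_1}\le\delta/2\qquad\text{for all such }v,w,y .
\end{equation}
We now assume (\ref{norms}) and (\ref{FU}).

\textit{True directions are acceptable.} Let $\lambda_j>64\kappa^2\tau$, $w=\phi_j/\|\phi_j\|_{\hat Q}$ and $\psi=\phi_j$. Then $\tau\|w\|^2\le4\tau/\lambda_j<1/(16\kappa^2)$. If $y\perp\psi$, no coordinate is moved by both $w$ and $y$, so $F^U_{w,y,v}=0$. Thus $(w,\psi)$ is acceptable. So are all normalized pairs close enough to it, because the inequalities are strict, $\hat\ell$ is Lipschitz on $\mathcal D$, and $\|\cdot\|_{\hat Q}$ is equivalent to $\|\cdot\|$.

\textit{Acceptable pairs are close to true directions.} Let $(w,\psi)$ be acceptable. The first bound in (\ref{u}) follows from (\ref{norms}). Fix $k\in\mathcal H$ and take $v=\phi_k/(3\kappa\sqrt{\lambda_k})$, for which $\|v\|_{\hat Q}\le2\sqrt2/3<1$. Only the $k$th summand of $\ell_U$ then depends on $s$. With $\tilde y_k=\sqrt{\lambda_k}y_k$, the function $F^U_{w,y,v}(s)$ equals a constant plus
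\[h^2u_k\tilde y_k\int_0^1\!\!\int_0^1\ell_k''(as+htu_k+ht'\tilde y_k)\,dt\,dt'=h^2u_k\tilde y_k\{\ell_k''(as)+O(h)\}.\]
By Lemma \ref{signal}, (\ref{r1}) and $h=\theta^2$, its seminorm is at least $c\theta^5|u_k\tilde y_k|$. Acceptability and (\ref{FU}) therefore give $|u_k\tilde y_k|\le C\omega$ whenever $y\perp\psi$ and $\|y\|_{\hat Q}\le1$.

Put $\zeta=Q^{-1/2}\psi/\|Q^{-1/2}\psi\|$. For any unit vector $z\perp\zeta$ we may use $y=Q^{-1/2}z/(2\kappa)$, for which $|\tilde y_k|\ge|z_k|/(3\kappa)$. Maximizing $|z_k|$ yields
\begin{equation}\label{key}
|u_k|\sqrt{1-\zeta_k^2}\le C\omega\qquad(k\in\mathcal H).
\end{equation}
At most one index has $\zeta_k^2>1/2$, and $|u_k|\le C\omega$ for all other $k\in\mathcal H$. On the other hand,
\[\sum_{k\in\mathcal H}u_k^2\ge\|w\|_Q^2-2\tau\|w\|^2\ge\frac1{8\kappa^2}.\]
Since $m\omega^2\to0$, there is an exceptional index $j\in\mathcal H$, and $u_j^2\ge1/(9\kappa^2)$. This proves (\ref{u}). By (\ref{key}), $\|\zeta-\zeta_j\phi_j\|\le C\omega$. Now $\psi$ is a positive multiple of $Q^{1/2}\zeta$, which is within $C\omega$ of $\zeta_j\sqrt{\lambda_j+\tau}\,\phi_j$. Normalizing gives (\ref{psi}).

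The right side of (\ref{psi}) tends to zero uniformly, by (\ref{orders}). Two acceptable pairs thus satisfy $|\ip{\psi}{\psi'}|<1/2$ exactly when their indices differ. The scan keeps at most one pair for each index, and it keeps one for each $j$ with $\lambda_j>64\kappa^2\tau$.

\bigskip\noindent\textit{Proof of Theorem \ref{main}.}
Condition on a first half for which (\ref{norms}) and the conclusion of Lemma \ref{step1} hold. Consider the kept pair $(w,\psi)$ with index $j$. The product $\hat b_\psi\psi$ does not depend on the sign of $\psi$, so we may assume $\|\psi-\phi_j\|\le C\omega/\sqrt{\lambda_j}$. Let $r=r(j)$ be the degree used for this pair. We drop the argument $Aw$ from the tilted means.

\textit{The nuisance term.} By (\ref{orders}), $\|\psi-\phi_j\|=o(\sqrt{\lambda_j})$, so $\|\psi\|^2_{\hat Q}$ is of exact order $\lambda_j$. Hence the degree $r_1$ is selected only if $j\le C\sqrt m$, and $r_0$ only if $j\ge c\sqrt m$. Put $W=A\ip{w}{V}$. We always have $|W|\le q/4$. If $j\ge c\sqrt m$, then (\ref{V}), (\ref{orders}) and (\ref{u}) give
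\[W^2\le C(j^{-2\nu}+m\omega^2+m^{-2\nu})\le Cm^{-\nu},\]
and $m^{-\nu r_0/2}\le n^{-1/2}$. In both cases Lemma \ref{analytic} shows that
\begin{equation}\label{nuis}
[M_Z]_r\le Cn^{-1/2}E|Z|\qquad\text{for every function $Z$ of }(T,\epsilon).
\end{equation}

\textit{The signal.} By the independence of the scores, for $x\in H$,
\[M_{\ip{x}{U}}(s)=\sum_kx_k\gamma_k(s),\qquad \gamma_k(s)=-\ii\sqrt{\lambda_k}\,\ell_k'(sAu_k).\]
Since $A|u_k|\le1$ and $A|u_j|\ge a$, Lemma \ref{signal} gives
\begin{equation}\label{gamma}
[\gamma_k]_r\le C\sqrt{\lambda_k}\,u_k^2\quad\text{for all }k,\qquad [\gamma_j]_r\ge c\sqrt{\lambda_j}R^{-r}.
\end{equation}
Split the sum over $k\ne j$ according to whether $k\in\mathcal H$. Using (\ref{orders}), (\ref{u}) and (\ref{nuis}), we get
\begin{equation}\label{MY}
[M_Y-b_j\gamma_j]_r\le C\omega^2\sum_k\sqrt{\lambda_k}|b_k|+C\sup_{k\notin\mathcal H}\sqrt{\lambda_k}|b_k|+Cn^{-1/2}\le Cn^{-1/2},
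\end{equation}
because the supremum is at most $Cm^{-\alpha/2-\beta}$. In the same way,
\begin{equation}\label{MX}
[M_{\ip{\psi}{X}}-\gamma_j]_r\le C\sqrt{\lambda_j}\|\psi-\phi_j\|+C\omega^2+C\sqrt\tau\|\psi-\phi_j\|+Cn^{-1/2}\le C\omega .
\end{equation}

\textit{Sampling error.} We have
\[\hat M_Z(s)-M_Z(s)=\frac{N^{-1}\sum_i\{Z_i-M_Z(s)\}e^{\ii sA\ip{w}{X_i}}}{N^{-1}\sum_ie^{\ii sA\ip{w}{X_i}}}.\]
By Lemma \ref{emp}, with probability tending to one the denominator has modulus at least $1/4$ for all $|s|\le1$ and all kept pairs. The summands of the numerator are independent and centered, with second moments at most $10EZ^2$. Let $\Delta_j$ be the sum of the $L^2[-1,1]$ norms of the numerators for $Z=Y$ and $Z=\ip{\psi}{X}$. Then $E\Delta_j^2\le C/n$, and so $\max_{j\in J}\Delta_j=O_p(\sqrt{m/n})=o_p(\omega)$.

By (\ref{orders}) and (\ref{r1}), $\omega=o(\sqrt{\lambda_j}R^{-r})$ uniformly in $j\in J$. Hence (\ref{gamma}) and (\ref{MX}) give $[\hat M_{\ip{\psi}{X}}]_r\ge c\sqrt{\lambda_j}R^{-r}$ for all kept pairs, with probability tending to one. The seminorm $[\,\cdot\,]_r$ comes from an inner product, so $\hat b_\psi$ is a least squares coefficient. The Cauchy-Schwarz inequality, (\ref{MY}) and (\ref{MX}) yield
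\[|\hat b_\psi-b_j|\le\frac{[\hat M_Y-b_j\hat M_{\ip{\psi}{X}}]_r}{[\hat M_{\ip{\psi}{X}}]_r}\le\frac{CR^{r(j)}}{\sqrt{\lambda_j}}\big(n^{-1/2}+\Delta_j+|b_j|\omega\big).\]

\textit{Summation.} Write $\hat b_j$ and $\hat\phi_j$ for $\hat b_\psi$ and $\psi$. We have $R^{r(j)}\le C/\theta$ for all $j$, and $R^{r(j)}\le C$ for $j>C\sqrt m$. Also $\sum_jb_j^2/\lambda_j\le C$. Therefore
\[\sum_{j\in J}(\hat b_j-b_j)^2=O_p\Big(\frac{\theta^{-2}m^{(\alpha+1)/2}+m^{\alpha+1}}{n}+\frac{\omega^2}{\theta^2}\Big)=O_p\Big(\frac{m^{\alpha+1}}n\Big).\]
Finally,
\[\hat b-b=\sum_{j\in J}(\hat b_j-b_j)\phi_j+\sum_{j\in J}(\hat b_j-b_j)(\hat\phi_j-\phi_j)+\sum_{j\in J}b_j(\hat\phi_j-\phi_j)-\sum_{j\notin J}b_j\phi_j .\]
The first sum has just been bounded. The second is of smaller order by the Cauchy-Schwarz inequality, since $\sum_{J}\|\hat\phi_j-\phi_j\|^2\le C\omega^2m^{\alpha+1}\to0$. The third has norm at most $C\omega\sum_{j\le Cm}j^{\alpha/2-\beta}\le C\omega\log m\le Cm/\sqrt n$. The fourth has squared norm at most $Cm^{1-2\beta}$. Thus $\|\hat b-b\|^2=O_p(m^{\alpha+1}/n+m^{1-2\beta})$, which is the stated rate. Every bound depends only on the constants in (A)--(E).

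\bigskip\noindent\textit{Proof of Corollary \ref{cor1}.}
We may assume $\nu\le1$, since $|\cdot|_\nu$ increases with $\nu$. In case (i), take $a=1/48$ and obtain $R$ from Proposition \ref{laws}. Choose $\rho\le1$ to satisfy (E), and then a ball on which the oscillation of $\mu$ is at most $\rho$. In case (ii), let $\rho$ bound the oscillation of $\mu$, take $R=2$, and choose $a$ to satisfy (E). Condition (E) does not involve $L$, so in both cases we can enlarge $L$ until (A)--(D) hold.

\bigskip\noindent\textit{Proof of Theorem \ref{dep}.}
Use the same reduction to $X=U+V$, and one half of the sample. We again have $|\ip{x}{V}|\le\rho\|x\|_S$. Put $r=\lceil\eta\log n/(2\log R)\rceil$ and
\[\Theta=\{x:|x_j|\le Lj^{-\beta}\text{ for all }j\},\qquad \mathcal D=\Big\{v:\sum_j(j^{-\alpha}+\tau)v_j^2\le3Ka^2\Big\}.\]
Define $\Gamma(x)=\sup_{v\in\mathcal D}[M_{Y-\ip{x}{X}}(\cdot;v)]_r$, let $\hat\Gamma$ be its sample version, and let $\tilde b$ minimize $\hat\Gamma$ over $\Theta$ to within $1/n$.

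On $\mathcal D$ we have $\|v\|_S\le2Ka$. Hence $|Ee^{\ii\ip{v}{X}}|\ge1/2$, and Lemma \ref{analytic} applies with $q=R^{-1/\eta}$. So (\ref{nuis}) holds for every $v\in\mathcal D$, and $\Gamma(b)\le Cn^{-1/2}$. On the event $\Xi(1)\le1/4$,
\[\sup_\Theta|\hat\Gamma-\Gamma|\le C\Big\{\Xi(1)+\Xi(Y)+\sum_jj^{-\beta}\,\Xi(\ip{X}{\phi_j})\Big\},\]
which is $O_p(\sqrt{m/n})$ by Lemma \ref{emp}. Thus $\Gamma(\tilde b)=O_p(\sqrt{m/n})$.

Put $d=b-\tilde b$ and $e_d^2=\sum_jj^{-\alpha}d_j^2$. Splitting at $j=m$ gives $\|d\|^2\le e_d^2/\tau+Cm^{1-2\beta}$. If the second term is the larger, we are done. Otherwise $\tau\|d\|^2\le2e_d^2$, and since $e_d^2\le K\|d\|_S^2$, the direction $v=ad/\|d\|_S$ belongs to $\mathcal D$. For this direction $M_{\ip{d}{U}}(s;v)=-\ii\|d\|_S\,\ell'(as)$, where $\ell$ is the log characteristic function of $\ip{d}{U}/\|d\|_S$. The proof of Lemma \ref{signal} applies to $\ell$, and with (\ref{nuis}) it gives
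\[cR^{-r}\|d\|_S\le\Gamma(\tilde b)+Cn^{-1/2}.\]
Therefore $\|d\|^2\le2K\|d\|_S^2/\tau=O_p(R^{2r}m^{\alpha+1}/n)$, and $R^{2r}\le R^2n^\eta$.

\bigskip\noindent\textit{Proof of Theorem \ref{lower}.}
We compare two mixtures over rapidly oscillating nuisance functions, in the manner of \cite{ritov90,robins09}. Fix $D$ and the map $\Lambda$, and let $K_n=\lceil n^{3/D}\rceil$. For $k\in\{0,\ldots,K_n\}^D$ put $\chi_k(t)=(1-\|K_n\Lambda(t)-k\|_\infty)_+$. At each $t$, at most $2^D$ of these are nonzero and one is at least $1/2$. With independent standard normal $\vartheta_k$, define
\[Z(t)=\sum_k\chi_k(t)\vartheta_k\Big/\Big(\sum_k\chi_k(t)^2\Big)^{1/2}.\]
With probability $1-O(n^2K_n^{-D})\to1$, the points $\Lambda(T_i)$ are at least $2/K_n$ apart in the maximum norm. Given such a design, $Z(T_1),\ldots,Z(T_n)$ are independent and standard normal.

Put $c_n=n^{-4/D}$. On the event $\max_k|\vartheta_k|\le\log n$, both the supremum norm and the Lipschitz constant of $c_nZ$ are $O(c_nK_n\log n)=o(1)$. This event has probability tending to one, so conditioning on it changes the mixtures below by $o(1)$ in total variation. After conditioning, both priors are supported on $\mathcal P_\nu$ for large $n$.

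(i) Let $\xi_j$ be normal. For the two choices of sign take
\[\mu=\pm c_n\sqrt{\lambda_j}\,Z\phi_j,\qquad b^\pm=\pm\frac{c_n^2}{(1+c_n^2)\sqrt{\lambda_j}}\phi_j,\qquad g=-c_nZ .\]
The standardized $j$th coordinate of $X$ is $x=\xi_j\pm c_nZ$, and $Y=\pm c_n^2x/(1+c_n^2)-c_nZ+\epsilon$. Given a separated design, the $n$ pairs $(x,Y)$ are i.i.d.\ centered normal vectors with covariance zero and with variances that do not depend on the sign. The other coordinates of $X$ are independent of these pairs. So the two mixtures coincide.

(ii) Let $\xi'=\sqrt3\{2\Phi(Z)-1\}$, where $\Phi$ is the normal distribution function, so that $\xi'(t)$ has the law of the scores. Let $j=\lceil c_n^{1/\nu}\rceil$, so that $j^\nu\le c_n$. Take
\[\mu=\sqrt{\lambda_j}\,\xi'\phi_j,\qquad b^\pm=\pm c_nj^{-\beta}\phi_j,\qquad g=-2\ip{b^\pm}{\mu}.\]
Now $x=\xi_j+\xi'$ and $Y=\pm c_nj^{-\beta}\sqrt{\lambda_j}(\xi_j-\xi')+\epsilon$. Exchanging $\xi_j$ and $\xi'$ shows that the two mixtures again coincide given a separated design.

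In each case the mixtures are $o(1)$ apart in total variation, and $b^-=-b^+$. Any estimator therefore has error at least $\|b^+\|$ with probability at least $1/2-o(1)$ under one of them. Moreover $\|b^+\|\ge n^{-C/D}$ for large $n$, with $C$ independent of $D$. It remains to take $D>C/\eta$.

\bigskip\noindent\textit{Proof of Corollary \ref{cor2}.}
The normal case is Theorem \ref{lower}(i). In the other case, the constants and the ball in the proof of Corollary \ref{cor1}(i) can be chosen once for all of $\mathcal P_\nu$, so Theorem \ref{main} gives the upper bound. The lower bound is that of \cite{hall07}, and we check that it holds for any law of the scores. Take $\mu=0$ and $g=0$. The Varshamov-Gilbert lemma gives $e^{cm}$ slopes supported on $m<j\le2m$, with coefficients in $\{0,c_0m^{-\beta}\}$ and squared distances at least $cc_0^2m^{1-2\beta}$. The Kullback-Leibler divergences are $n\|b-b'\|_S^2/2\le Cc_0^2m$. Fano's inequality applies when $c_0$ is small.

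\bigskip\noindent\textit{Proof of Remark \ref{remS}.}
Take $b=0$, $g=0$, $\lambda_j=j^{-\alpha}$ and uniform scores, with $Z$ and $c_n$ as above. Compare the mixture $\mu=c_nZ\phi_1$ with the model in which $\mu=0$ and an independent $N(0,c_n^2)$ variable is added to the first coordinate of $U$. They coincide given a separated design, while their operators $S$ differ by $c_n^2=n^{-8/D}$. If $\ell$ is the log characteristic function of the uniform scores, that of the modified score is $\ell(t/\sqrt{1+c_n^2})$ plus a quadratic. Its approximation error on $[-a,a]$ is at least $\mathcal E_{r+2}(\ell,a/2)$. Hence both models satisfy (A)--(E) for large $n$, with $B=\mathcal T$ and constants that do not depend on $D$.

\end{document}
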